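\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ch}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exactly Age-Optimal Power and Rate Control of a Single FCFS Fading Link Is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source with Bernoulli arrivals sends all its packets, in order, over an i.i.d.\ finite-state fading channel. It adapts its rate to minimize the average Age of Information (AoI) under an average power constraint. We study the complexity of this problem when the scheduler may use every buffered time stamp. Fix the arrival rate at $1/2$ and the Shannon power function, and take the fading law and the maximum rate as input. It is then PSPACE-hard to find the action of an exactly optimal policy in a given recurrent state, and PSPACE-hard to compute the optimal AoI to a given number of bits. With at most one packet per slot, and the arrival rate also part of the input, the second task is \#P-hard. Our hard links are regular, meaning that transmission is cheap with probability at least $3/4$. On regular links with arrival rate $1/2$, the minimum of AoI plus power can be computed to $m$ bits in polynomial space, whereas the same task for delay takes polynomial time. The lower bounds concern exact or exponentially accurate solutions: on the same links, this minimum can be approximated in time polynomial in the inverse error.
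\end{abstract}

\begin{IEEEkeywords}
Age of information, AoI-power tradeoff, rate adaptation, constrained Markov decision process, computational complexity.
\end{IEEEkeywords}

\section{Introduction}
Remote monitoring and control depend on the receiver having recent information. The usual measure is the Age of Information (AoI), the time since the newest delivered packet was generated \cite{kaul}. If no data may be lost, packets wait in a First-Come-First-Served (FCFS) buffer, and a power-limited transmitter must decide in each slot how many to send. Wang and Chen \cite{wang} posed this problem for fading channels. Their scheduler sees the ages of the $S$ oldest packets, where $S$ is the maximum rate. They truncate the age with semi-threshold policies and solve a linear program, aiming at polynomial complexity. Whether the underlying problem has an efficient exact solution is left open. The earlier work that bears on this question falls into two groups.

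The first group finds structure and algorithms. The delay-power tradeoff of a fading link goes back to \cite{berry}. For a finite buffer with convex power cost, threshold policies are delay-optimal and the tradeoff can be computed efficiently \cite{chen}. Threshold policies also solve power-constrained AoI problems in which stale packets need not be delivered \cite{tang,yao}. In these models a few numbers describe the state of a link.

The second group proves hardness for systems with many competing components. Offline AoI scheduling of many links is NP-hard \cite{he,kuo}, although the TDMA version is polynomial for a fixed number of links \cite{kuo}. Control of multiclass queueing networks is EXP-complete, and restless bandits are PSPACE-hard \cite{pt}. Hardness of computing expected costs for stochastic jobs on parallel machines is proved in \cite{moseley}, where it is noted that hardness of the policy is a separate question.

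We are not aware of a hardness result for one source on one link with memoryless arrivals and fading. We show that the time stamps in a single buffer are enough. The old packets hold a circuit, the channel states act as its wires, and future arrivals supply the variables of a quantified formula. Our optimization is over all causal policies, and the power function is $(4^s-1)/h$. The contributions are as follows.
\begin{itemize}
\item With arrival rate $1/2$, and the fading law and $S$ as input, finding the action of an exactly optimal policy is PSPACE-hard (Theorem~\ref{th:policy}). Unless $\mathrm{P}=\mathrm{PSPACE}$, no threshold or index rule that can be evaluated in polynomial time is optimal for all links.
\item Computing the optimal AoI to a given number of bits is PSPACE-hard in the same setting (Theorem~\ref{th:value}). It is \#P-hard for $S=1$ when the arrival rate is part of the input (Theorem~\ref{th:one}).
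\item On regular links with arrival rate $1/2$, computing the minimum of AoI plus power to a given number of bits is PSPACE-complete. For delay, the same task takes polynomial time (Theorems~\ref{th:value} and~\ref{th:upper}).
\end{itemize}

Three ideas come from elsewhere. Writing AoI as a delay weighted by interarrival gaps is implicit in \cite{kaul} and explicit in \cite{kuo}. Simulating quantifiers by random moves goes back to \cite{games}. Extracting a count from the value of a stochastic program is in the spirit of \cite{dyer}.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:policy} characterizes optimal policies. Section~\ref{sec:main} contains the construction and the theorems. Section~\ref{sec:conc} concludes, and the longer proofs are in the appendices.

\section{System Model}\label{sec:model}
We use the link of \cite{wang}. At the start of slot $t$, $a_t\in\{0,1\}$ packets join an infinite FCFS buffer. The $a_t$ are i.i.d.\ with mean $\lambda\in(0,1/2]$. Independently, the channel gain $h$ is drawn i.i.d.\ from a law with finite positive support. The scheduler sees $h$ and delivers the $s\le S$ oldest packets with power
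\begin{equation}
P(h,s)=(4^s-1)/h .
\end{equation}

\begin{definition}
Let $A_0$ be the receiver's AoI and $A_1>\dots>A_q$ the ages of the buffered packets. The \emph{state} is $x=(X_1,\dots,X_q;r)$, where $X_i=A_{i-1}-A_i$ is the \emph{gap} of packet $i$ and $r=A_q$. We call $A_1$ the \emph{head age} and write $H(x)=\sum_iX_i$ and $|x|=H(x)+r=A_0$.
\end{definition}

Let $\sigma x$ be $x$ without its first packet. Let $y^+$ be the state obtained from $y$ by one arrival step: an arrival appends the gap $r+1$ and resets $r$ to $0$, and otherwise $r$ increases by one. Starting from the empty state $y_0=o=(\emptyset;0)$, the scheduler sees $x_t=y_{t-1}^+$ and leaves $y_t=\sigma^{s_t}x_t$. Since $|x_t|=|y_{t-1}|+1$ and $r$ is uncontrolled, the average AoI is
\begin{equation}
A=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E|x_t|
 =\frac1\lambda+\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\E H(y_t).
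\end{equation}
The average power $\bar P$ is defined likewise. Frequencies of events also refer to expected time averages. Over all causal randomized policies, put
\begin{equation}
A^*(P_c)=\inf\{A:\bar P\le P_c\},\qquad
J(\beta)=\inf\{A+\beta\bar P\}=\inf_{P_c}\{A^*(P_c)+\beta P_c\},
\end{equation}
and $J=J(1)$. The function $A^*$ is nonincreasing, and it is convex because policies can be mixed at time $0$.

Gains, probabilities and budgets are rationals in binary. The rate $S$, the states and the precision $m$ are in unary. Computing a number \emph{to $m$ bits} means computing it within $2^{-m}$.

\begin{definition}
The channel state $\ch{j}{c}$ has gain $3\cdot4^{j-1}/c$, so the $i$th packet sent in a slot has marginal power, or \emph{price}, $c\,4^{i-j}$. A channel state is \emph{clear} if its first $S$ prices are at most $1/2$. A link is \emph{regular} if the channel is clear with probability at least $3/4$. A policy is \emph{prompt} if it sends $\min\{q,S\}$ packets in every clear slot.
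\end{definition}

A weight $\beta$ just multiplies all prices by $\beta$, so the next section takes $\beta=1$.

\section{Optimal Scheduling Policy}\label{sec:policy}
For a list $\vartheta=(\vartheta_1,\dots,\vartheta_q)$ of numbers that are at least $1$, define
\begin{align}
\Gamma_h(\vartheta)&=\max_{0\le s\le\min\{q,S\}}\{\vartheta_1+\dots+\vartheta_s-P(h,s)\},\label{eq:Gamma}\\
R_h(\vartheta)&=\vartheta_1-\Gamma_h(\vartheta)+\Gamma_h(\vartheta_2,\dots,\vartheta_q).
\end{align}

\begin{lemma}\label{lem:R}
(a) We have $0\le R_h\le\max_i\vartheta_i$. Changing each entry by at most $\delta$ changes $R_h$ by $O(q\delta)$. Multiplying all prices by $1\pm\delta$, with $\delta\le1/2$, changes it by $O(\delta\sum_i\vartheta_i)$.

In (b)--(d), let $q\le S$ and $h=\ch{j}{c}$ with $c\le4$.

(b) If $q<j$, then $R_h=c\,4^{q-j}$.

(c) If $q\ge j$, then, with sums over existing entries only,
\begin{equation}\label{eq:Rlocal}
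R_h=\vartheta_j-\max_{s\ge0}\sum_{0\le i<s}(\vartheta_{j+i}-c4^i)+\max_{s\ge0}\sum_{0\le i<s}(\vartheta_{j+1+i}-c4^i).
\end{equation}
For $b\ge2$, the entries from $\vartheta_{j+b}$ on may be deleted if none exceeds $c4^{b-1}$.

(d) Let $q\ge j$. If, after such a deletion, no entry after $\vartheta_j$ exceeds $4c$, then, with $\vartheta_{q+1}=0$,
\begin{equation}\label{eq:pair}
R_h=\min\{\vartheta_j,c\}+(\vartheta_{j+1}-c)^+ .
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $s$ is a maximizer for the shorter list, using $s$ for the full list gives $R_h\le\vartheta_{s+1}$. If $s$ is a maximizer for the full list, using $\min\{s,q-1\}$ for the shorter one gives $R_h\ge0$. A maximizer has $P(h,s)\le\sum_i\vartheta_i$, so the rest of (a) follows from \eqref{eq:Gamma}. If $c\le4$, the first $j-1$ prices are at most $1$, so both maxima may include the first $j-1$ available entries. This gives (b) and \eqref{eq:Rlocal}. The other claims follow by dropping nonpositive terms from the ends of the sums.
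\end{IEEEproof}

The next lemma assigns an index $\theta(y)$ to the first packet of each nonempty state $y$. Write $\theta_i(x)=\theta(\sigma^{i-1}x)$ and $R_h(x)=R_h(\theta_1(x),\dots,\theta_q(x))$. The \emph{loss} of an action $s$ is the amount by which it falls short of the maximum in \eqref{eq:Gamma} for this list. Actions with zero loss are \emph{greedy}.

\begin{lemma}\label{lem:dp}
For a regular link there is a function $\theta$, zero on empty states, such that for nonempty $y$ and an absolute constant $C$,
\begin{equation}\label{eq:index}
\theta(y)=X_1+\E R_h(y^+),\qquad X_1\le\theta(y)\le C|y|^2 .
\end{equation}
Moreover:

(a) For a stationary prompt policy, $A+\bar P-J$ is the steady-state mean loss. Stationary greedy policies are prompt and attain $J$.

(b) A policy that attains $J$ takes non-greedy actions in any fixed state with frequency zero.

(c) In the steady state of a stationary prompt policy, $\E|x_t|^k=O_k(\lambda^{-k})$ and $\Pr\{q(y_t)\ge k\}\le\lambda^k$. The head age is at least $k$ with probability $O((15/16)^k)$.

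(d) $A$ and $\bar P$ are continuous under pointwise convergence of stationary prompt policies.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dp}.
\end{IEEEproof}

\begin{lemma}\label{lem:backlog}
Consider a regular link with $S\ge2$. Suppose that one channel state, called \emph{poor}, has probability $\eta\le1/16$, and that the first two prices of every other state are below $1$. For $k\ge1$ there is an event $B_k(t)$, determined by the channel before slot $t$, with $\Pr B_k(t)\le2(2\eta)^k$. Outside it, $x_t$ is empty or has head age less than $k$ under every greedy policy.
\end{lemma}
\begin{IEEEproof}
Suppose the head age is at least $k$. Let $\ell\ge k$ be the number of consecutive slots just before $t$ that ended with a nonempty buffer. Each of these slots that was not poor delivered at least two packets. Those packets arrived in slots $t-\ell,\dots,t-k-1$, so there are at most $\ell-k$ of them. Hence at least $k+(\ell-k)/2$ of the last $\ell$ slots were poor. Let $B_k(t)$ be the event that this holds for some $\ell\ge k$. Its probability is at most $\sum_{\ell\ge k}2^\ell\eta^{k+(\ell-k)/2}\le2(2\eta)^k$.
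\end{IEEEproof}

\section{Complexity of the Optimal Tradeoff between AoI and Power}\label{sec:main}
Let $\Psi$ be a quantified Boolean formula with variables $z_1,\dots,z_n$, quantified in this order, and a conjunctive matrix of at most $n$ clauses. Deciding $\Psi$ is PSPACE-complete \cite{sm}. By padding, $n$ is a large multiple of $8$. We write $\Ot(u)$ for a quantity bounded in absolute value by $u$ times a fixed polynomial in $n$. In the first three subsections $\lambda=1/2$.

\subsection{A Circuit Driven by the Arrivals}
Put $K=(2n+1)n$ and $T=K+n$. Let $Y_1,Y_2,\dots$ be the gaps produced by $a_1,\dots,a_{T+3}$, starting from $r=0$. The \emph{reading} at index $k$ is
\begin{equation}
\rho(k)=R_{\ch{k+1}{2}}(1,Y_1,Y_2,\dots),
\end{equation}
evaluated without a rate limit.

A circuit has gates on levels $0,\dots,T+2$. A gate $v$ of level $t$ computes a function $f_v(a_1,\dots,a_t)$. The gates of level $T+2$ are the \emph{readers} $0,\dots,2n$. Reader $0$ has index $T+4$ and computes the conditional mean of $\rho(T+4)$. Reader $l\ge1$ has index $ln$ and computes the conditional mean of $\rho(ln)-1$. Every other gate has wires to gates of the next level and computes
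\begin{equation}\label{eq:gate}
f_v=\E\Big[\sum_{e=(v,w)}\varphi_e(f_w)\,\Big|\,a_1,\dots,a_t\Big].
\end{equation}
A \emph{min wire} has $\varphi_e(u)=\min\{u,\tau_e\}$, and a \emph{plus wire} has $\varphi_e(u)=(u-\tau_e)^+$. All wires leaving one gate must be of the same kind.

\begin{lemma}\label{lem:circuit}
One can construct in polynomial time a circuit with $O(n^2)$ gates and wires and with thresholds in $[0,3n]$, such that a gate $v_1$ of level $1$ satisfies
\[
f_{v_1}(a_1)=\mu_1\ind{a_1=1\text{ and }\Psi\text{ is true}}
\]
for a known rational $\mu_1\ge2^{-O(n^2)}$. The only gate $v_0$ of level $0$ has a single min wire, to $v_1$, with threshold $\mu_1/2$.
\end{lemma}
\begin{IEEEproof}
Call $a_1,\dots,a_T$ \emph{valid for} $z\in\{0,1\}^n$ if it has $K$ arrivals, with gap $2$ at the indices $(2i-1+z_i)n$, $1\le i\le n$, and gap $1$ elsewhere. Reader $2i-1$ stands for $\neg z_i$, and reader $2i$ for $z_i$. Add the clauses $z_i\vee\neg z_i$ to the matrix, and let $N_c\le2n$ be the number of clauses.

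On level $T+1$, each clause has a gate with plus wires of threshold $0$ to its literals. One more gate has such a wire to reader $0$. A gate $v_T$ of level $T$ has min wires of threshold $1$ to all these gates.

Let $q_t=a_1+\dots+a_t$. By Lemma~\ref{lem:R}(b), $\rho(T+4)=2\cdot4^{q_{T+3}-T-4}\le1/2$. So reader $0$ contributes exactly $\mu4^{q_T-K}$ to $f_{v_T}$, where $\mu=2(5/2)^34^{-n-4}$. Each clause contributes at most $1$. We claim that
\begin{equation}\label{eq:base}
(f_{v_T}-N_c-\mu/2)^+=(\mu/2)\,\ind{a_1,\dots,a_T\text{ is valid for a satisfying }z}.
\end{equation}

If $q_T<K$, both sides vanish. Suppose $q_T\ge K$. For $l\ge1$, Lemma~\ref{lem:R}(c) with $b=n$ shows that $\rho(ln)$ depends only on $Y_{ln},\dots,Y_{ln+n-1}$, which are determined by $a_1,\dots,a_T$. By \eqref{eq:pair}, it equals $Y_{ln}$ if none of these gaps exceeds $2$. On a valid word, the readers therefore give the truth values of the literals, and \eqref{eq:base} holds.

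Conversely, suppose the left side is positive. Then every clause has a positive reader. The added clauses force $n$ of the first $K$ gaps to be at least $2$. These $K$ gaps sum to at most $T=K+n$. Hence $q_T=K$, exactly $n$ gaps equal $2$, and the others equal $1$. Then $\rho(ln)=Y_{ln}$, so the word is valid. This proves \eqref{eq:base}.

Let $\chi_t=1$ if $a_1,\dots,a_t$ is a prefix of a valid word and $\Psi$ is true after substitution of the variables that this prefix fixes. Otherwise let $\chi_t=0$. A valid prefix has two valid extensions in slot $(2i-1)n+i-1$, which fixes $z_i$, and one in every other slot. Put $\mu_t=\mu2^{t-T-1}$.

Add gates $v_{T-1},\dots,v_1$, where $v_{t-1}$ has one wire to $v_t$. We choose this wire so that $\varphi(f_{v_t})=\mu_t\chi_t$. For $t=T$, use \eqref{eq:base}. For $t<T$, induction shows that $f_{v_t}$ is $\mu_t$ times the number of values of $a_{t+1}$ with $\chi_{t+1}=1$. Take $\varphi(u)=(u-\mu_t)^+$ if slot $t+1$ fixes a universal variable, and $\varphi(u)=\min\{u,\mu_t\}$ otherwise. Every valid word begins with $a_1=a_2=1$, so $f_{v_1}$ is as claimed.
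\end{IEEEproof}

\subsection{Embedding the Circuit in the Buffer}
By \eqref{eq:index} and \eqref{eq:pair}, the channel state $\ch{j}{c}$ lets the index of a packet depend on the two indices $j-1$ and $j$ places behind it. This will realize a wire. The difficulty is that the same channel state acts on every gate. We neutralize its unintended actions with the gap pattern $(3,1)$, on which \eqref{eq:pair} is constant when $c$ is near $2$. Set
\begin{equation}
\eps=2^{-n^{10}},\qquad M=n^{13},\qquad\xi=2^{-M/8},
\end{equation}
so that $\Ot(\xi)=o(\eps^{T+4})$.

\emph{Positions.} Give each reader one wire to a sink $\bot$. Going through the levels downward from $d_\bot=0$, assign increasing integers $d_v$ to the nodes so that distinct multisets of three nodes have distinct sums. This is the usual greedy construction of a Sidon set. The $k$th choice must avoid only $O(k^5)$ values, so the $d_v$ are polynomially bounded. Put $p_v=1+M(d_{v_0}-d_v)$. For a wire $e=(v,w)$, let
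\[
j_e=p_w-p_v+1+o_e ,
\]
where $o_e$ is $0$ for a min wire, $-1$ for a plus wire, and $k-1$ for the wire of a reader of index $k$. The offset $o_e$ depends only on $v$. From a gate $g$, the wire $e$ \emph{lands} at position $p_g+j_e-1$. The landing is \emph{stray} if $g\ne v$, and its \emph{site} is $p_g+p_w-p_v\equiv1\pmod M$.

The site of a stray landing is never the position of a node $g'$. Otherwise $\{g,w\}=\{v,g'\}$, although $v\notin\{g,w\}$. If two stray landings share a site, then $\{g,w,v'\}=\{g',w',v\}$. This forces $v=v'$, so their offsets agree.

\emph{The header.} Let $x_\Psi$ have $p_\bot-1$ packets and $r=0$. For each gate $v\ne v_0$, put gaps $3,2$ at positions $p_v-1,p_v$. Put gap $3$ at each stray landing before $p_\bot$. All other gaps are $1$. The non-unit gaps form $O(n^4)$ \emph{clusters}, each equal to $(3)$ or $(3,2)$. The clusters are more than $M/2$ positions from each other and from $p_\bot$. Every other stray landing is at position $p_\bot+M-1$ or later.

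\emph{The gains.} Let $\ell_v$ be $T+3$ minus the level of $v$. Put $c_e=2$ for reader wires. For the other wires and for gates $v\ne v_0$, require
\begin{equation}\label{eq:kappa}
c_e=\kappa_w+\eps^{\ell_w}\tau_e\quad\text{for }e=(v,w),\qquad
\kappa_v=2+\eps\sum_e b_{v,e},
\end{equation}
where the first equation also applies to the wire of $v_0$, the sum runs over all wires, and
\[
b_{v,e}=\begin{cases}
c_e,&e\text{ is a plus wire of }v,\text{ or has a stray landing from }v\text{ before }p_\bot,\\
\kappa_w,&e=(v,w)\text{ is a min wire},\\
1,&v\text{ is a reader }l\ge1\text{ and }e\text{ is its wire},\\
0,&\text{otherwise}.
\end{cases}
\]
As a linear system in $\kappa$, \eqref{eq:kappa} has matrix $I-\eps B$ with $\|B\|_\infty=O(n^2)$. It has a unique rational solution, computable in polynomial time, and $\kappa_v,c_e=2+\Ot(\eps)$.

Let $n_0=|x_\Psi|+T+3$. Write $x_\Psi[a_1,\dots,a_t]$ for $x_\Psi$ followed by $t$ arrival steps.

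\begin{lemma}\label{lem:embed}
Take a regular link with $\lambda=1/2$ and $S>n_0$, and a weight with $|\beta-1|\le\xi$. Suppose that each wire $e$ has a channel state $\ch{j_e}{c_e}$ of probability $\eps$. Suppose also that, apart from these and from states of total probability at most $\xi$, packet number $n_0+1$ has price at most $\xi$. Then
\begin{equation}\label{eq:rough}
\theta(y)=X_1+\Ot(\eps)\quad\text{for nonempty }y\text{ with }|y|\le n_0 .
\end{equation}
For each gate $v\ne v_0$, of level $t$, and all $a_1,\dots,a_t$,
\begin{equation}\label{eq:embed}
\theta_{p_v}(x_\Psi[a_1,\dots,a_t])=\kappa_v+\eps^{\ell_v}\big(f_v+\Ot(\eps)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Use \eqref{eq:index}. The cheap states contribute $O(\xi)$ by Lemma~\ref{lem:R}(b). Every other state has $R_h=\Ot(1)$ by Lemma~\ref{lem:R}(a). This proves \eqref{eq:rough}. It also shows that, with error $\Ot(\xi)$, we may keep only the wire states and evaluate their prices at $\beta=1$.

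We prove \eqref{eq:embed} by induction on $\ell_v$, applying \eqref{eq:index} to the suffix that starts at $p_v$. By \eqref{eq:rough}, indices in the header are at most $3+o(1)$, and later indices are at most $T+4$. So \eqref{eq:pair} applies to every landing in the header. Consider a wire $e$, and write $\theta_w$ for the index at $p_w$ after the next arrival step.
\begin{itemize}
\item A stray landing in the header meets the gaps $(3,1)$, so $R_h=c_e$.
\item Any other stray landing is more than $M/2$ places beyond the last packet, so $R_h\le\xi$.
\item A min wire of $v$ meets the gaps $(2,1)$, so $R_h=\min\{\theta_w,c_e\}=\kappa_w+\eps^{\ell_w}(\varphi_e(f_w)+\Ot(\eps))$.
\item A plus wire of $v$ meets the gaps $(3,2)$, so $R_h=c_e+(\theta_w-c_e)^+=c_e+\eps^{\ell_w}(\varphi_e(f_w)+\Ot(\eps))$.
\item If $v$ is a reader of index $k$, its wire has $R_h=\rho(k)+\Ot(\eps)$, by \eqref{eq:rough} and Lemma~\ref{lem:R}(a)--(c).
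\end{itemize}
Multiply by $\eps$, sum, and average over the next arrival. Then \eqref{eq:gate} and \eqref{eq:kappa} give \eqref{eq:embed}. Only two levels have gates with more than one wire. Hence the normalized error is multiplied by a polynomial only twice, and each level adds $o(\eps)$ to it.
\end{IEEEproof}

\subsection{Hardness of the Optimal Policy}
\begin{theorem}\label{th:policy}
From $\Psi$ one can compute in polynomial time a regular link with $\lambda=1/2$, a budget $P_c$, a state $x$, a channel state $h$ and an integer $j$ with the following properties. The optimum $A^*(P_c)$ is attained. Every policy that attains it meets $(x,h)$ with positive lower frequency. Except with frequency zero, it then sends $j$ packets if $\Psi$ is true and $j-1$ packets if $\Psi$ is false. Thus finding the exactly optimal action is PSPACE-hard.
\end{theorem}
\begin{IEEEproof}
Let $S=n_0+1$ and $\eta=\xi^2$. The channel consists of the wire states, a poor state $\ch14$ of probability $\eta$, and the clear state $\ch{S+1}{\eta^2}$ with the remaining probability. Take $P_c=3\eta/16$ and $x=x_\Psi[1]$. Let $h=\ch{j}{c}$ be the state of the wire of $v_0$.

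\emph{The budget fixes the weight.} We compute the power of stationary greedy policies for $\beta=1\pm\xi$. A greedy action uses power $O(\sum_i\theta_i)=O(|x_t|^3)$. Apply Lemma~\ref{lem:dp}(c), Lemma~\ref{lem:backlog} and the Cauchy--Schwarz inequality. Slots with head age at least $3$ contribute $O(\eta^{3/2})$, and so do poor slots with head age at least $1$. The other non-poor slots have at most three packets and contribute $O(\eta^2)$.

There remain the poor slots in a state $(X;0)$. Here $\theta\ge X$, and $\theta=X+O(\eta)$ for $X\le4$. For $\beta=1-\xi$, the packet is therefore sent exactly when $X\ge4$. For $\beta=1+\xi$, it is sent exactly when $X\ge5$. An arrival with gap at least $k$ has probability $2^{-k}$ per slot. The two powers are thus $\eta/4+O(\eta^{3/2})$ and $\eta/8+O(\eta^{3/2})$, and $P_c$ lies strictly between them.

A greedy policy for weight $\beta$ shows that $-\beta$ is a subgradient of $A^*$ at its own power. By convexity, $A^*$ has a subgradient $-\beta$ at $P_c$ with $|\beta-1|\le\xi$. Fix this $\beta$. Every policy that attains $A^*(P_c)$ attains $J(\beta)$.

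Such a policy exists. Let weights tend to $\beta$ from above and from below, and take pointwise limits of deterministic greedy policies along subsequences. By Lemma~\ref{lem:dp}(d), both limits attain $J(\beta)$, and their powers bracket $P_c$. Mix them at time $0$ to obtain power $P_c$.

\emph{The action.} By Lemmas~\ref{lem:circuit} and~\ref{lem:embed},
\[
\theta_j(x)-\beta c=\eps^{T+2}\big(\mu_1\ind{\Psi\text{ is true}}-\mu_1/2+\Ot(\eps)\big).
\]
Each earlier packet has an index above its weighted price, and each later packet has an index below it. So the stated action is the only greedy one, and Lemma~\ref{lem:dp}(b) applies.

\emph{Recurrence.} Since $A<\infty$, a finite set of states has positive lower frequency. A fixed finite sequence of arrivals and clear slots takes all of them to $o$ under greedy actions. In a poor slot, the only greedy action on a prefix of $x_\Psi$ is $s=0$, because all indices are at most $3+o(1)$. So a further fixed sequence leads to $(x,h)$. The whole sequence has positive probability, and non-greedy actions on the finitely many states involved have frequency zero.
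\end{IEEEproof}

\subsection{Hardness of the Optimal Tradeoff}
The next two theorems use polynomial-time Turing reductions. They query $A^*$ only at budgets where it is finite.

\begin{theorem}\label{th:value}
Given a regular link with $\lambda=1/2$ and a precision $m$, computing $J$ to $m$ bits is PSPACE-hard. So is computing $A^*(P_c)$ to $m$ bits, with $P_c$ as a further input.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:value}.
\end{IEEEproof}

\begin{theorem}\label{th:one}
For regular links with $S=1$ and with $\lambda$ as part of the input, both tasks of Theorem~\ref{th:value} are \#P-hard.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

The first part of Theorem~\ref{th:value} is tight, and it has no counterpart for delay unless $\mathrm{P}=\mathrm{PSPACE}$. Here the average delay is the time average of $\E q(y_t)/\lambda$.

\begin{theorem}\label{th:upper}
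For regular links with $\lambda=1/2$, $J$ can be computed to $m$ bits in polynomial space. It can also be computed in time $2^{O(m)}$ times a polynomial in the size of the link. The minimum of average delay plus power can be computed to $m$ bits in polynomial time.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dp}.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}
On a lossless FCFS link, AoI differs from delay only in that each packet is weighted by its gap. We have shown that this difference makes exact optimization PSPACE-hard, even with one source and memoryless arrivals and fading. The reductions design the fading law and use exponentially small probabilities. They give no lower bound for a fixed law such as Rayleigh fading, or for coarse approximations such as those computed in \cite{wang}. We do not know whether the problem is PSPACE-hard for constant $S$, or whether inverse-polynomial accuracy is hard on links that are not regular.

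\appendices
\section{The Proof of Lemma~\ref{lem:dp} and Theorem~\ref{th:upper}}\label{app:dp}
In this appendix $n$ denotes a horizon. Let $V_0=H$ and
\[
V_{n+1}(y)=H(y)+\E\min_s\{P(h,s)+V_n(\sigma^sy^+)\}.
\]
Then $\theta^{(n)}(y)=V_n(y)-V_n(\sigma y)$ satisfies $\theta^{(0)}=X_1$ and $\theta^{(n+1)}(y)=X_1+\E R_h(y^+)$, with $R_h$ formed from $\theta^{(n)}$. Hence $\theta^{(n)}\ge X_1\ge1$, and every minimizing action is prompt.

Let $Q_t=(Q_{t-1}+a_t-\ind{\text{slot }t\text{ is clear}})^+$ with $Q_0\ge q(y_0)$. Every prompt policy has $q(y_t)\le Q_t$. For $Q_{t-1}\ge1$, the conditional mean of $2^{Q_t-Q_{t-1}}$ is at most $\frac32\cdot\frac58=\frac{15}{16}$. So the first time $\tau$ with $Q_\tau=0$ satisfies
\begin{equation}\label{eq:tail}
\Pr\{\tau>n\}\le\min\{1,2^{Q_0}(15/16)^n\}.
\end{equation}

Let $\Delta_n=V_{n+1}-V_n$, so that $0\le\Delta_0(y)\le|y|+1$. Using the minimizing actions for $V_{n-1}$ and for $V_n$, we can bound $\Delta_n(y)$ above and below by the mean of $\Delta_{n-1}$ after one prompt step. Iterate until $\min\{\tau,n\}$, from $y$ and from $y'=\sigma y$, with the same arrivals and channels and with $Q_0=q(y)$. The two states coincide at time $\tau$, so
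\begin{equation}\label{eq:couple}
|\Delta_n(y)-\Delta_n(y')|\le(\max\{|y|,|y'|\}+n+1)\Pr\{\tau>n\}.
\end{equation}
Summing over $n$ shows that $\theta^{(n)}$ converges and is at most $C|y|^2$. Its limit satisfies \eqref{eq:index}.

The process $Q$ is a birth--death chain with stationary tail $\Pr\{Q\ge k\}\le(2\lambda/3)^k$. Head age at least $k$ requires $Q>0$ in the previous $k$ slots. Every prompt policy is in state $o$ after a slot with $a_t=1$ and $Q_t=0$. These common regeneration times have cycle lengths with exponential tails of scale $O(1/\lambda)$, and $|x_t|$ is at most the time since the previous one. This proves (c), with moment bounds that are also uniform in $t$. The renewal-reward formula and dominated convergence give (d).

For any policy, the expected cost of $n$ slots exceeds $V_n(o)$ by the sum over $t$ of the expected losses computed with $\theta^{(n-t)}$. These losses are nonnegative. They converge pointwise to the true losses and differ from them by $O(|x_t|^3)$. For a stationary prompt policy, the moment bounds show that replacing them by the true losses changes the sum by $o(n)$. A greedy policy then gives $V_n(o)/n\to J-1/\lambda$, and (a) follows. Keeping only the terms of one fixed state gives (b).

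For Theorem~\ref{th:upper}, let $\lambda=1/2$ and let $\tau$ be the first regeneration time instead. From $Q_{t-1}=0$, the mean of $2^{Q_t}$ restricted to the event of no regeneration is at most $3/4$. So \eqref{eq:tail} still holds, and \eqref{eq:couple} now holds for any two states, with $Q_0=\max\{q(y),q(y')\}$. Since $\Delta_{n+1}(o)$ lies between values of $\Delta_n$ on states with $|y|\le1$,
\[
|\Delta_{n+1}(o)-\Delta_n(o)|\le2(n+2)(15/16)^n .
\]
Thus $2+\Delta_n(o)$ gives $J$ to $m$ bits for some $n=O(m)$. All numbers in the recursion have polynomial length. Depth-first evaluation uses polynomial space, and a table needs only the $2^{O(n)}$ states with $|y|\le n+1$. For delay, repeat the argument with $2q$ in place of $H$. Then $V_n$ depends only on $q$, and the table has polynomial size.

\section{The Proof of Theorem~\ref{th:value}}\label{app:value}
We place the header behind a packet whose index differs from that of every comparably likely state. This index appears as a kink of $J$ as a function of one price, so it can be measured.

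\emph{Step 1: the links.} Put $L=4|x_\Psi|$, $N=5|x_\Psi|$ and $S=4N$. Let $\hat x$ consist of one gap $N$, then $L-1$ unit gaps, then the gaps of $x_\Psi$, with $r=0$. Its head age is $N-1$. The \emph{excess} of a gap $X$ is $X-1$. Let $Z=O(n^4)$ be the total excess of $x_\Psi$, so that $\hat x$ has $N-Z$ packets. With $\gamma=2^{-n^5}$ and $\eta=2^{-N^2}$, use the following channel states:
\begin{itemize}
\item the wire states, each of probability $\eps$;
\item \emph{tags} $\ch{k_i}{4}$ of probability $\gamma^i$ for $1\le i\le I=O(n^4)$, where $k_1=N+2$ and $k_2,\dots,k_I$ are the positions in $\hat x$ of the non-unit gaps of $x_\Psi$;
\item an \emph{output} state $\ch{L+p_{v_1}}{c'}$ of probability $\eps$, with $c'=2+o(1)$;
\item a poor state $\ch1c$ of probability $\eta$, with $c=N+o(1)$;
\item the clear state $\ch{S+1}{\eta^2}$, with the remaining probability.
\end{itemize}
Lemmas~\ref{lem:backlog} and~\ref{lem:embed} apply, and $\theta(y)=X_1+\Ot(\gamma)$ for nonempty $y$ with $|y|<S$. All estimates below are uniform in $c$ and $c'$.

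\emph{Step 2: isolating $\hat x$.} Let $y$ have $X_1=N$ and head age less than $N$. Every suffix of $y^+$ starting at position $L$ or later satisfies \eqref{eq:rough}. By Lemma~\ref{lem:R},
\[
\theta(y)=\bar\theta(y)+\Ot(\eps),\qquad
\bar\theta(y)=N+\sum_{i=1}^I\gamma^iF_i(y),
\]
where $F_i(y)\in[0,N]$ is the mean of $R_{\ch{k_i}{4}}$ evaluated on the gaps of $y^+$. Put $c_0=\bar\theta(\hat x)$, which is computable in polynomial time, and $w=\gamma^I/10$. Note that $\Ot(\eps)=o(w)$. We claim that
\begin{equation}\label{eq:sep}
|\bar\theta(y)-c_0|\ge5w\quad\text{if }y\ne\hat x .
\end{equation}

First, $F_1(y)=\frac52\,4^{q(y)-N-1}$. If $q(y)\ne N-Z$, this differs from $F_1(\hat x)$ by at least $4^{-Z-1}$, which outweighs the other tags. In particular, $\bar\theta\le c_0-5w$ on the nonempty proper prefixes of $\hat x$.

Now let $q(y)=N-Z$. By Lemma~\ref{lem:R}(c), each $F_i$ with $i\ge2$ is an integer determined by the $M/4$ gaps starting at $k_i$. If one of them differs from $F_i(\hat x)$, the first such $i$ gives \eqref{eq:sep}.

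Suppose that they all agree. For each cluster, consider the window of $M/2$ positions starting there. These windows are disjoint. If $y$ has a gap of at least $5$ in a window, its excess there is at least $4$, which is more than that of the cluster. Otherwise \eqref{eq:pair} gives $F_i=X_{k_i}$, and $y$ agrees with $\hat x$ on the cluster. The bound on the head age says that $r$ plus the excess of $X_2,\dots,X_q$ is at most $Z$. Hence the first alternative never occurs and $y=\hat x$. This proves \eqref{eq:sep}.

\emph{Step 3: stability.} Take two of these links, with any two values of $c$ and with values of $c'$ that differ by $\Delta$. Let $D(\ell)$ be the largest difference of their indices over $|y|\le\ell$. For $\ell<S$, the clear state contributes equally to both versions of \eqref{eq:index}. Lemma~\ref{lem:R}(a) gives
\[
D(\ell)\le\Ot(\eps\Delta+\eta)+\Ot(\gamma)D(\ell+1),\qquad D(S)=\Ot(1).
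\]
Therefore
\begin{equation}\label{eq:stable}
D(2N)=\Ot(\eps\Delta+2^{-N}).
\end{equation}

\emph{Step 4: measuring the index.} Fix $c'$ and let $|c-c_0|\le2w$. Write $J_c$ for the optimal value. Let $U(c)$ be the steady-state mean of $\ind{\text{poor}}(4^s-1)/3$ under a greedy policy. The function $c\mapsto J_c$ is concave, with supergradient $U(c)$.

Let $B$ be the union of the events $B_N(t')$ for $t-N<t'\le t$. Suppose that $B$ fails and slot $t$ is poor. All packets behind the head have gap less than $N$, so none of them is sent. The head can be sent only if its gap is at least $N$. Such a packet found the buffer empty, since its predecessor then had age at least $N$. Any non-poor slot since then would have removed it.

Consequently, outside $B$, a packet is sent in a poor slot $t$ exactly when the following hold for some $k<N$:
\begin{itemize}
\item a packet with gap at least $N$ arrives in slot $t-k$;
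\item the slots $t-k,\dots,t$ are poor;
\item the index of the state formed by this packet and the later arrivals first exceeds $c$ in slot $t$.
\end{itemize}
Here we break ties by waiting. A packet with gap above $N$ leaves at once. By \eqref{eq:sep}, this event depends on $c$ only through whether $\theta(\hat x)>c$. The part that involves $\hat x$ prescribes $2N$ arrival indicators and $N$ poor slots. It has probability $p=4^{-N}\eta^N$, since no proper prefix of $\hat x$ triggers a transmission.

The event $B$ changes the mean by at most $4^S\eta\cdot2N(2\eta)^N\le p\sqrt\eta$. So, for a constant $U_0$,
\[
U(c)=U_0+p\,\ind{\theta(\hat x)>c}+O(p\sqrt\eta).
\]
Let $\Theta=c_0+\Ot(\eps)$ be the value of $\theta(\hat x)$ when $c=c_0$. By \eqref{eq:stable}, $\theta(\hat x)=\Theta+\Ot(2^{-N})$ for all $c$. Integrating $U$ gives
\begin{equation}\label{eq:measure}
3J_{c_0+w}-J_{c_0-w}-2J_{c_0+2w}=p\big(\Theta-c_0+w+\Ot(2^{-N})\big).
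\end{equation}

\emph{Step 5: deciding $\Psi$.} Put $\Delta=\eps^{T+2}\mu_1/3$. Let $\Theta^-$ and $\Theta^+$ correspond to $c'=\kappa_{v_1}+\Delta$ and $c'=\kappa_{v_1}+2\Delta$. In \eqref{eq:index} for $\hat x$, the output state gives the minimum of $c'$ and the index at the gate $v_1$. If $a_1=1$ and $\Psi$ is true, \eqref{eq:embed} shows that this minimum is $c'$ in both links. Otherwise it is the index in both. All other differences between the two links total $\Ot(\gamma D(2N)+\eta)$. By \eqref{eq:stable},
\[
\Theta^+-\Theta^-=\tfrac12\eps\Delta\,\ind{\Psi\text{ is true}}+o(\eps\Delta).
\]
Since $\eps\Delta\ge2^{-O(n^{12})}$ and $N\ge n^{13}$, \eqref{eq:measure} decides $\Psi$ from six values of $J$, each to polynomially many bits.

\emph{Step 6: from $A^*$ to $J$.} The policy that sends only in clear slots, and is prompt there, has finite AoI and power at most $P_0=\eta^2$. A greedy policy has power at least $\eta2^{-N-2}>P_0$, because of the packets with gap above $N$. So $J$ is the minimum of the finite convex function $A^*(P_c)+P_c$ on $[P_0,\max_hP(h,S)]$.

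Apply ternary search with evaluation error $\nu$. By convexity, each discarded third raises the minimum over the remaining interval by at most $2\nu$. Since $A^*$ is nonincreasing, the value at the right endpoint exceeds that minimum by at most the length of the interval. Polynomially many steps, each to polynomially many bits, therefore give $J$ to $m$ bits.

\section{The Proof of Theorem~\ref{th:one}}\label{app:one}
It is \#P-complete to count the $z\in\{0,1\}^n$ with $\sum_iw_iz_i=B$, for positive integers $w_i$ and $B$ \cite{simon,valiant}. By padding with items equal to $B+1$, we may assume that $n$ is large and all these integers are below $2^n$. For $S=1$, a channel state has a single price $c$, and $R_h=\min\{\theta_1,c\}+(\theta_2-c)^+$.

\emph{Step 1: encoding the solutions.} For a state $y$, let
\[
u_k=X_k+\dots+X_q+k+r,\qquad
f_0=qr+\tfrac12q(q+1),\qquad f_1=f_0+q(r+q+1).
\]
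For $q\ge1$, the pair $(f_0,f_1)$ determines $(q,r)$, since $f_1-2f_0=q(q+1)/2$. Put $q^*=n+2$, $H^*=r^*=3n+2$ and $u_0=q^*+r^*+1$. Let $f_0^*,f_1^*$ be the values at $(q^*,r^*)$. Since $u_k-u_{k+1}=X_k-1$, the states with $(H,q,r)=(H^*,q^*,r^*)$ correspond bijectively to integer sequences $2n=v_1\ge\dots\ge v_{q^*}\ge0$, through $v_k=u_k-u_0$.

Let $\pi(2i-2)=4^{ni}$ and $\pi(2i-1)=4^{ni}+w_i$ for $1\le i\le n$, and let $\pi(2n)=0$. Put $\Pi=B+\sum_{i=1}^n4^{ni}$. Then $\sum_k\pi(v_k)=\Pi$ exactly when each pair $\{2i-2,2i-1\}$ contains one $v_k$ and the selected weights sum to $B$. Such states correspond bijectively to solutions. They all have $v_1=v_2=2n$, and hence $X_1=1$.

\emph{Step 2: the links.} Let $\Lambda=2^{n^3}$ and $c_j=u_0+j-\frac12$ for $0\le j\le2n$. Solve the unit triangular system
\[
\sum_{j\le v}g_j\,(2v-2j+1)=\Lambda(v+1)^2+\pi(v),\qquad0\le v\le2n .
\]
Its solution consists of integers $g_j$ with $|g_j-\Lambda|\le2^{O(n^2)}$, so they are positive. Add $c_{2n+1}=H^*+f_0^*+\frac12$ and $g_{2n+1}=2^{n^4}$. Define
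\[
\bar g=\sum_jg_j,\qquad G(u)=\sum_jg_j(u-c_j)^+,\qquad
\Sigma(y)=2\bar gf_1-2\sum_{k=1}^qG(u_k)\in\mathbb{Z}.
\]
Put $\delta=2^{-n^5}$, $\bar\delta=\delta\bar g$, $\lambda=\delta^2$ and $\eta=\lambda^2$. The channel has tags of price $c_j$ and probability $\delta g_j$. It has a poor state of price $H^*+o(1)$ and probability $\eta$. Otherwise it is clear, with price $\lambda^2$.

\emph{Step 3: expanding the index.} Let $L=n^8$. We claim that, for nonempty $y$ with $H\le H^*$ and $|y|\le L$,
\begin{equation}\label{eq:expand}
\theta(y)=\frac H{1-\bar\delta}+\lambda\Big(f_0+\frac\delta2\Sigma(y)+\Ot(\bar\delta^2)\Big).
\end{equation}
Put $\phi(u)=\delta\sum_jg_j\min\{u,c_j\}=\bar\delta u-\delta G(u)$. Let $\psi(u)=u-\phi(u)$ and $\Phi=\psi^{-1}$. For polynomially bounded $u\ge0$, we have $\Phi(u)=(1+\bar\delta)u-\delta G(u)+\Ot(\bar\delta^2)$. For $|y|\le3L$, \eqref{eq:index} reads
\begin{equation}\label{eq:one}
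\theta(y)=X_1+\E\big[\phi(\theta(y^+))+\psi(\theta(\sigma y^+))\big]+\Ot(\lambda^2).
\end{equation}

Let $y^\circ$ be $y^+$ when there is no arrival, and let $\mathrm{err}(y)=|\theta(y)-\Phi(H)|$. The identity $\Phi(H)=X_1+\phi(\Phi(H))+\psi(\Phi(H-X_1))$ gives
\[
\mathrm{err}(y)\le\bar\delta\,\mathrm{err}(y^\circ)+\mathrm{err}(\sigma y^\circ)+\Ot(\lambda).
\]
The state $\sigma y^\circ$ has one packet fewer than $y$, and $|\sigma y^\circ|\le|y|$. So the largest error $D(\ell)$ over $|y|\le\ell$ satisfies $D(\ell)\le\ell\bar\delta D(\ell+1)+\Ot(\lambda)$. Starting from $D(3L)=\Ot(1)$, we obtain
\begin{equation}\label{eq:first}
\theta(y)=\Phi(H)+\Ot(\lambda)=H+o(1)\quad\text{for }|y|\le2L .
\end{equation}

For $H\le H^*$, all indices lie below the tag prices, and $\Phi(H)=H/(1-\bar\delta)$. Write $\theta=\Phi(H)+\lambda\zeta$, so that $\zeta=\Ot(1)$ and $\zeta=0$ on empty states. Insert \eqref{eq:first} in the arrival branch of \eqref{eq:one}, and use $\phi(\Phi(u))=\Phi(u)-u$. This gives
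\begin{align*}
\zeta(y)&=\bar\delta\zeta(y^\circ)+(1-\bar\delta)\zeta(\sigma y^\circ)+\Phi(H+r+1)-\Phi(H)+\Ot(\lambda)\\
&=\zeta(\sigma y^\circ)+r+1+\bar\delta\big[\zeta(y^\circ)-\zeta(\sigma y^\circ)+r+1\big]-\delta G(u_1)+\Ot(\bar\delta^2).
\end{align*}
Iterating along $y\mapsto\sigma y^\circ$ first gives $\zeta=f_0+\Ot(\bar\delta)$. Hence $\zeta(y^\circ)-\zeta(\sigma y^\circ)=r+q+1+\Ot(\bar\delta)$. Since $r+q$ is constant along the iteration, iterating again gives $\zeta=f_0+\bar\delta f_1-\delta\sum_kG(u_k)+\Ot(\bar\delta^2)$. This is \eqref{eq:expand}.

\emph{Step 4: a second difference.} Fix an integer $\varrho$ with $1\le\varrho\le q^*(2n+1)^2$, and put $\Sigma^*=2\bar gf_1^*-\Lambda\varrho-\Pi$. Call a state a \emph{target} if $(H,f_0,\Sigma)=(H^*,f_0^*,\Sigma^*)$. A target has $u_k\le H^*+f_0^*<c_{2n+1}$, so $\sum_kG(u_k)=\Ot(\Lambda)=o(\bar g)$. This forces $f_1=f_1^*$, and so $(q,r)=(q^*,r^*)$. Since $0\le\sum_k\pi(v_k)<\Lambda$, the targets are exactly the states of Step 1 that encode solutions and have $\sum_k(v_k+1)^2=\varrho$.

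Let $c=H^*/(1-\bar\delta)+\lambda(f_0^*+\delta\Sigma^*/2)$ and $d=\lambda\delta/4$. Consider the three links with poor prices $c-d$, $c$ and $c+d$. The cost of a fixed greedy policy of the middle link is affine in the poor price. By Lemma~\ref{lem:dp}(a), $2J_c-J_{c-d}-J_{c+d}$ is the sum of its mean losses in the two outer links.

States with head age above $L/2$ contribute at most $2^{-\Omega(L)}$, by Lemma~\ref{lem:dp}(c) and the Cauchy--Schwarz inequality. Any other nonempty state with $|x|>L$ has $X_1>L/2$, so all three links transmit. For $|x|\le L$, the links agree in clear slots. They agree in tag slots by \eqref{eq:first}, since tag prices are half-integers. In poor slots, \eqref{eq:expand} and \eqref{eq:first} show that they agree except at targets. At a target, either action is non-greedy in exactly one outer link, with loss $d(1\pm2^{-\Omega(n^5)})$. Thus
\begin{equation}\label{eq:second}
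2J_c-J_{c-d}-J_{c+d}=\eta d\,(1\pm2^{-\Omega(n^5)})\Pr\{x_t\text{ is a target}\}\pm2^{-\Omega(n^8)} .
\end{equation}

\emph{Step 5: counting.} Every target has head age $a=H^*+r^*-1$. It prescribes the arrivals in slots $t-a-1,\dots,t$. There are $q^*+1$ of them, and the first is the last delivered packet. This pattern has probability $\lambda^{q^*+1}(1+\Ot(\lambda))$. Condition on it.

With probability $1-\Ot(\lambda)$, the first packet finds the buffer empty and has a gap above all prices, so it leaves at once. The target then occurs exactly when the next $a$ slots have no transmission. This has probability between $\bar\delta^a$ and $(\bar\delta+\eta)^a$.

If the first packet finds $k$ older packets, at least $a-k$ of the $a+1$ slots before $t$ must be non-clear. By Lemma~\ref{lem:dp}(c), the exceptional cases contribute at most
\[
2^{a+1}\Big(\Ot(\lambda)(2\bar\delta)^a+\sum_{k\ge1}\lambda^k(2\bar\delta)^{a-k}\Big)\le\bar\delta^a2^{-\Omega(n^5)} .
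\]
So each target has probability $\lambda^{q^*+1}\bar\delta^a(1\pm2^{-\Omega(n^5)})$.

There are at most $2^n$ targets, and $\eta d\lambda^{q^*+1}\bar\delta^a\ge2^{-O(n^6)}$. Dividing \eqref{eq:second} by this known quantity and rounding gives the number of targets. Summing over the polynomially many $\varrho$ gives the number of solutions.

Finally, Step 6 of Appendix~\ref{app:value} applies with $P_0=\lambda^3$. This is the power of the prompt policy that sends only in clear slots. No prompt policy uses less, because it delivers $\lambda$ packets per slot at a price of at least $\lambda^2$ each.

\end{document}
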